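# Local evaluation of decomposable Markov networks under arbitrary link changes with four terms per link

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the change in description length when one decomposable Markov network is replaced by another. Xiang and Lee localized this change to a set of variables called the crux, provided that links are only added and that their endpoints form a complete set. We remove both conditions. For any two chordal structures that differ in $\ell$ links, the changes in entropy and in parameter count are signed sums of at most $4\ell$ marginal terms, whatever the clique sizes. The bound is attained for every $\ell$. It holds although the two structures need not be joined by $\ell$ single-link steps through chordal graphs. The terms lie in a generalized crux, which is the unique smallest set of variables that determines the entropy change. After preprocessing a structure with cliques of size at most $k$, we test a proposed change for chordality and list its terms in $O(\ell k^2\log(2\ell k))$ time, independently of the size of the domain.

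**Keywords** Decomposable Markov networks · Chordal graphs · Multi-link lookahead · Local computation · Description length

## 1. Introduction

We consider the evaluation step in score-based learning of decomposable Markov networks (DMNs). In a *pseudo-independent* (PI) domain, variables can be dependent as a group while smaller subsets of them appear independent. A search that changes one link at a time can miss such dependence (Xiang, Wong, & Cercone, 1996). A search that changes several links at once has many more candidates to score, so each score should be obtained by a local update.

Xiang and Lee (2006) gave such an update for one kind of change. Suppose that a chordal graph $G'$ is obtained from a chordal graph $G$ by adding $\ell$ links whose endpoints form a complete set in $G'$. They defined a set of variables, the *crux*, which is a union of at most $\ell$ cliques. Their main results (their Theorems 13 and 19) state that the crux suffices to compute the increments in parameter count and in entropy. Their algorithm locates it by a pass over all cliques of $G'$.

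These results do not cover a step that replaces some links by others. Neither does the classical method of passing from $G$ to $G'$ one link at a time (Frydenberg & Lauritzen, 1989), which requires one graph to contain the other. In general, both the intersection and the union of two chordal graphs can fail to be chordal.

We treat **arbitrary** chordal graphs $G$ and $G'$ that differ in $\ell$ links, added or deleted, and prove the following.

1. Each of the two increments is a signed sum of at most $4\ell$ marginal terms, all within a generalized crux made of at most $2\ell$ cliques. The bound $4\ell$ is sharp for every $\ell$ (Proposition 8 and Theorem 11). This is the main result.
2. No variable of the crux and none of the nontrivial entropy terms can be dispensed with (Theorem 12).
3. The entropy increment is also a signed sum of at most $7\ell$ conditional mutual informations between single variables (Theorem 13 and Corollary 14).
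4. After preprocessing, a candidate can be tested for chordality and its terms listed in time that does not depend on the number of variables (Theorem 16).

Section 2 gives the background, and Section 3 shows where link-by-link evaluation breaks down. Section 4 defines the general crux and bounds its number of cliques. Section 5 evaluates the increments, and Section 6 presents the algorithm. Section 7 discusses related work.

## 2. Background

### 2.1. Chordal graphs and junction trees

Graphs are finite, simple and undirected. We write $xy$ for the link between nodes $x$ and $y$, and $G[W]$ for the subgraph induced by $W$. The set of neighbors of a node $v$ is $N_G(v)$. For a node set $X$, the set of its neighbors outside $X$ is $N_G(X)$.

A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The graph without nodes has the single clique $\emptyset$. A node is *simplicial* if its neighbors form a complete set. A *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*.

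A *junction tree* $F$ of $G$ is a tree on the cliques of $G$ in which the cliques containing any given node $v$ form a subtree $F_v$. The *separator* of a tree link is the intersection of the two cliques it joins. We allow empty separators, so disconnected graphs need no special treatment. A separator separates, in $G$, the remaining nodes on the two sides of its tree link.

We use the following standard facts (Gavril, 1974; Blair & Peyton, 1993).

- **(F1)** A graph is chordal if and only if it has a junction tree, and if and only if it is the intersection graph of subtrees of a tree. Hence chordality is preserved by taking induced subgraphs and by contracting connected sets. Pairwise intersecting subtrees of a tree have a common point.
- **(F2)** A graph is chordal if and only if it has a *perfect elimination order*, that is, an order in which the later neighbors of each node form a complete set. In particular, a nonempty chordal graph has a simplicial node, and adding a simplicial node preserves chordality.
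- **(F3)** In any graph, if $N(X)$ is complete, then every hole that meets $X$ lies within $X\cup N(X)$.
- **(F4)** In a chordal graph, the common neighbors of two nonadjacent nodes form a complete set. Every link of a cycle lies in a triangle whose third node is on that cycle.

We also need the classical result on nested chordal graphs.

**Proposition 1** (Frydenberg & Lauritzen, 1989; see also Rose, Tarjan, & Lueker, 1976). *Let $G\subseteq G'$ be chordal graphs on the same nodes. The links of $G'$ that are missing from $G$ can be added one at a time so that every intermediate graph is chordal.*

### 2.2. Description length

Let $V$ be a set of $n$ discrete variables, each with at least $2$ and at most $\kappa$ values. For $A\subseteq V$, let $D_A$ be the set of configurations of $A$. Let $H(A)$ be the marginal entropy of $A$ under the distribution from which the model's tables are taken. Logarithms are to base 2.

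We work with vectors indexed by the subsets of $V$, and write $[A]$ for the unit vector at $A$. For a chordal graph $G$ on $V$, or on a subset of $V$, put

$$u_G=\sum_{C}[C]-\sum_{S}[S].$$

Here $C$ ranges over the cliques, and $S$ ranges over the separators of a junction tree, with multiplicity. A separator is never a clique. Thus $u_G(A)=1$ exactly when $A$ is a clique, and otherwise $-u_G(A)$ is the multiplicity of $A$ as a separator.

The entropy of a DMN with structure $G$ is $\sum_A u_G(A)H(A)$, and its parameter count is $\sum_A u_G(A)|D_A|-1$. In the score of Xiang and Lee (2006), the data description length is the entropy times the number of cases. The model description length is a fixed multiple of the parameter count, plus the structural cost

$$m\log m+\sum_C|C|\log n, \tag{1}$$

where $m$ is the number of cliques. For two structures $G$ and $G'$, put $d=u_{G'}-u_G$. The increments in entropy and in parameter count are

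$$\delta h=\sum_A d(A)H(A),\qquad \delta n=\sum_A d(A)|D_A|. \tag{2}$$

The same vector $d$ gives the increment of any score that adds a set function over cliques and subtracts it over separators. The number of terms, counted with multiplicity, is $\|d\|=\sum_A|d(A)|$.

For a vector $u$, define its *transform* by $\hat u(A)=\sum_{B\supseteq A}u(B)$. This map is triangular with unit diagonal, so $\hat u$ determines $u$. The cliques containing a complete set $A$ form a subtree, whose links are exactly the tree links with separators containing $A$. A tree has one more node than it has links. Therefore

$$\hat u_G(A)=\begin{cases}1&\text{if $A$ is a complete set of $G$,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

In particular, $u_G$ does not depend on the junction tree. Identity (3) is the known relation between standard and characteristic imsets (Studený, Hemmecke, & Lindner, 2010).

For distinct nodes $x,y$ outside a set $S$, the *elementary vector* $e(x,y|S)$ is

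$$e(x,y|S)=[S\cup\{x,y\}]-[S\cup\{x\}]-[S\cup\{y\}]+[S].$$

Its transform is $1$ on the sets $A$ with $\{x,y\}\subseteq A\subseteq S\cup\{x,y\}$, and $0$ elsewhere. We say that it *covers* these sets. The following known consequence of Proposition 1 handles nested structures.

**Corollary 2.** *If chordal graphs $G\subseteq G'$ on the same nodes differ in $j$ links, then $u_{G'}-u_G$ is a sum of $j$ elementary vectors. Hence $\|u_{G'}-u_G\|\le4j$.*

**Proof:** By Proposition 1, it suffices to consider one added link $xy$. The set $S$ of common neighbors of $x$ and $y$ is complete by (F4). The sets that become complete are therefore exactly those covered by $e(x,y|S)$. Now apply (3). □

## 3. Limitation of link-by-link evaluation

Two examples show what changes when additions and deletions occur together.

For the first, take nodes $x,y,w_1,\dots,w_s$, with every $w_i$ adjacent to $x$ and $y$ in both graphs. In $G$, the $w_i$ are pairwise adjacent and $xy$ is absent. In $G'$, the $w_i$ are pairwise nonadjacent and $xy$ is present. Both graphs are chordal. Only one link is added, yet it lies in $s$ new cliques. So new cliques can no longer be counted against added links alone.

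For the second, take the cycle $1,2,3,4,5,6$. Let $G$ have the chords $13,35,15$, and let $G'$ have the chords $24,46,26$. These chordal graphs differ in six links. The next proposition shows that Corollary 2 does not extend to them, even if signs and arbitrary conditioning sets are allowed.

**Proposition 3.** *For this pair, $d$ is not a signed sum of six or fewer elementary vectors. In particular, six single-link steps through chordal graphs cannot lead from $G$ to $G'$.*

**Proof:** An elementary vector covers exactly one two-element set. By (3), such a sum must have one positive term for each added link, one negative term for each deleted link, and no other terms. No negative term covers a set with at most one odd node.

Since $\hat d(\{2,4,6\})=1$, a positive term covers $\{2,4,6\}$. By symmetry, let it be $e(2,4|S)$, so that $6\in S$. We also have $\hat d(\{2,3,4\})=1$, and no other term can cover this set, so $3\in S$. Then $\{2,3,4,6\}$ is covered by a positive term and by no negative term. But it is complete in neither graph, so $\hat d$ vanishes on it: a contradiction. □

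Nevertheless, we will prove that the bound of four terms per link holds for all pairs.

## 4. Crux and its properties

In this section, we define the crux of an arbitrary change. Proposition 5 describes it by common neighbors. Lemmas 6 and 7 prepare for Proposition 8, which bounds its number of cliques.

Throughout Sections 4 and 5, $G$ and $G'$ are chordal graphs on $V$. A link is *added* if it is in $G'$ only, and *deleted* if it is in $G$ only. Let $L$ be the set of all these *changed* links, let $\ell=|L|$, and let $T$ be the set of their endpoints.

**Definition 4.** Let $\Phi^+$ be the collection of cliques of $G'$ that contain an added link. Let $\Phi^-$ be the collection of cliques of $G$ that contain a deleted link. The *crux* $R$ is the union of the members of $\Phi^+\cup\Phi^-$.

Equivalently, $\Phi^+$ consists of the cliques of $G'$ that are not complete in $G$. Under the hypotheses of Xiang and Lee (2006), $R$ is their crux, by their Proposition 4. It can be described without listing any cliques.

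**Proposition 5.** *The crux consists of $T$ and of the nodes that are adjacent in $G$ to both endpoints of some changed link.*

**Proof:** Every changed link lies in a member of $\Phi^+\cup\Phi^-$, so $T\subseteq R$. A node outside $T$ has the same neighbors in both graphs. It shares a clique with a changed link, in the graph containing that link, exactly when it is adjacent to both endpoints. □

The next lemma supplies links that can be added without losing chordality.

**Lemma 6.** *Let $z$ be a node of a chordal graph $G$, and let $D\subseteq N_G(z)$. Joining every node of $D$ to every other node of $N_G(z)$ yields a chordal graph.*

**Proof:** Take a junction tree $F$ of $G$. For each $v\in D$, replace $F_v$ by $F_v\cup F_z$. This is a subtree because $v$ is adjacent to $z$. The intersection graph of the resulting subtrees is the stated graph, so (F1) applies. □

Now let $F$ be a junction tree of $G'$. If $p$ and $q$ are nonadjacent in $G'$, then $F_p$ and $F_q$ are disjoint and are joined by a unique shortest path in $F$. We call the two end cliques of this path the *anchors* of the pair $\{p,q\}$. In particular, every deleted link has two anchors. The next lemma says that every pair of cliques arises as the anchors of some nonadjacent pair.

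**Lemma 7.** *For distinct cliques $Q_1,Q_2$ of $G'$, there are nodes $p\in Q_1\setminus Q_2$ and $q\in Q_2\setminus Q_1$, nonadjacent in $G'$, whose anchors are $Q_1$ and $Q_2$.*

**Proof:** Consider the path from $Q_1$ to $Q_2$ in $F$. Choose $p\in Q_1$ outside the clique that follows $Q_1$, and $q\in Q_2$ outside the clique that precedes $Q_2$. These nodes exist because distinct cliques are incomparable. The subtrees $F_p$ and $F_q$ meet the path only at $Q_1$ and $Q_2$, respectively. Hence they are disjoint, and this path is the shortest one between them. □

We can now show that deleted links account for all new cliques in excess of the added links. The induction needs a stronger statement, in which only some deleted links are counted.

**Proposition 8.** *$|\Phi^+|\le\ell$ and $|\Phi^-|\le\ell$.*

**Proof:** By symmetry, it suffices to treat $\Phi^+$. Fix a junction tree $F$ of $G'$. Call a deleted link *active* if at least one of its anchors is in $\Phi^+$. Let $a$ be the number of added links and $b$ the number of active links. We prove

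$$|\Phi^+|\le a+b \tag{4}$$

for all triples $(G,G',F)$, by induction on $a$ plus the number of cliques of $G'$.

If $G'$ has one clique, that clique is in $\Phi^+$ only when $a\ge1$, so (4) holds. Otherwise, let $Q$ be a leaf of $F$ with neighbor $P$, and put $U=Q\setminus P$. The set $U$ is nonempty, and its nodes lie in no other clique of $G'$.

*Case 1: $Q\notin\Phi^+$, or $U$ contains an endpoint of a changed link.*

Remove $U$ from both graphs and $Q$ from $F$. The remaining tree is a junction tree of $G'-U$. The other cliques keep their membership or nonmembership in $\Phi^+$.

The remaining deleted links keep their anchors. Indeed, if $v\notin U$ and $F_v$ contains $Q$, then $F_v$ also contains $P$. So the leaf $Q$ lies on no shortest path between two disjoint subtrees of remaining nodes.

It follows that $a+b$ does not increase. If $Q\notin\Phi^+$, then $|\Phi^+|$ is unchanged, and (4) follows by induction.

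If $Q\in\Phi^+$, then $|\Phi^+|$ falls by one, and a changed link with an endpoint $z\in U$ is removed. If that link is a deleted link, then $Q$ is one of its anchors, because $F_z=\{Q\}$. So the link is either added or active. Thus $a+b$ falls by at least one, and (4) again follows.

*Case 2: $Q\in\Phi^+$, and $U$ contains no endpoint of a changed link.*

Take $z\in U$. Then $N_G(z)=N_{G'}(z)=Q\setminus\{z\}$. By Lemma 6, completing $Q$ in $G$ yields a chordal graph. This graph strictly contains $G$ because $Q\in\Phi^+$. By Proposition 1, there is a missing link $xy$ within $Q$ such that $G_1=G+xy$ is chordal. It is an added link.

Replace $G$ by $G_1$, keeping $G'$ and $F$. Then $a$ falls by one. The deleted links and their anchors are unchanged. No clique enters $\Phi^+$, so no link becomes active.

Let $Q_1,\dots,Q_r$, with $r\ge0$, be the cliques that leave $\Phi^+$. Each contains $x$ and $y$ and is complete in $G_1$. So each $Q_i\setminus\{x,y\}$ lies in $S=N_G(x)\cap N_G(y)$, which is complete in $G$ by (F4).

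For $i<j$, Lemma 7 gives nodes $p\in Q_i\setminus Q_j$ and $q\in Q_j\setminus Q_i$, nonadjacent in $G'$, with anchors $Q_i$ and $Q_j$. Neither node is $x$ or $y$, so both are in $S$. Hence $pq$ is a deleted link. It was active before the replacement and is not active afterwards. Different pairs $i<j$ give different links, since their anchors differ.

Thus $|\Phi^+|$ falls by $r$, while $a+b$ falls by at least $1+\binom r2\ge r$. Inequality (4) for $(G_1,G',F)$ therefore implies (4) for $(G,G',F)$. □

## 5. Evaluating increment in description length

In this section, we bound the number of terms in (2). Lemmas 9 and 10 show that many terms cancel when both graphs are minimal chordal supergraphs of the same graph. Theorem 11 combines this cancellation with Proposition 8. Theorem 12 shows that nothing further can be omitted, and Theorem 13 expresses $d$ by elementary vectors.

### 5.1. Sufficiency of the crux and the number of terms

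A component $X$ of $G-S$ is *full* if $N_G(X)=S$. The following two lemmas are classical in substance, and we include proofs for completeness. The first reads the coefficient of a complete set from its full components.

**Lemma 9.** *If $S$ is complete in a chordal graph $G$, then $u_G(S)$ equals $1$ minus the number of full components of $G-S$.*

**Proof:** Let $F$ be a junction tree of $G$, and let $F^S$ be the subtree of cliques containing $S$. Every full component $X$ meets a clique of $F^S$. Indeed, $\bigcup_{v\in X}F_v$ and the subtrees $F_s$, $s\in S$, intersect pairwise, so they have a common point by (F1).

If $S$ is a clique, then $F^S=\{S\}$. There is then no full component, and $u_G(S)=1$.

Otherwise $u_G(S)=-\nu$, where $\nu$ tree links have separator $S$. Removing these links splits $F^S$ into $\nu+1$ parts. Within a part, the sets $C\setminus S$ are nonempty and complete, and those of adjacent cliques intersect. They therefore lie in one component of $G-S$, which is full. Two different parts lie on opposite sides of a tree link with separator $S$, so they give different components. Hence there are exactly $\nu+1$ full components. □

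The second lemma says that all minimal chordal supergraphs of a graph agree on its complete sets. Minimality refers to inclusion of link sets, with the nodes fixed.

**Lemma 10.** *Let $G_0$ and $G_0'$ be minimal chordal supergraphs of a graph $Y$. Then $u_{G_0}(S)=u_{G_0'}(S)$ for every set $S$ that is complete in $Y$.*

**Proof:** Let $X$ be a component of $Y-S$, and put $B=N_Y(X)\subseteq S$. Remove from $G_0$ all links between $X$ and $V\setminus(X\cup B)$. The resulting graph contains $Y$. By (F3), any hole in it lies within $X\cup B$ or avoids $X$, and would thus be a hole of $G_0$. So the resulting graph is chordal. By minimality, no link was removed.

Hence $G_0-S$ and $Y-S$ have the same components, with the same neighborhoods. The same holds for $G_0'$. Now apply Lemma 9. □

We now prove the main theorem.

**Theorem 11.** *Let $G$ and $G'$ be any chordal graphs on $V$ that differ in $\ell$ links. Let $R$ be their crux, and let $d=u_{G'}-u_G$.*

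1. *We have $d=u_{G'[R]}-u_{G[R]}$, and every set $A$ with $d(A)\ne0$ lies in a member of $\Phi^+\cup\Phi^-$.*
2. *We have $\|d\|\le4\ell$. Thus $\delta h$ and $\delta n$ are signed sums of at most $4\ell$ terms, each over a subset of the crux.*
3. *For every $\ell\ge1$, there is a pair for which $d$ is nonzero on $4\ell$ distinct nonempty sets.*

**Proof:** (1) By identity (3), $\hat d(A)\ne0$ only if $A$ is complete in exactly one of the graphs. Such a set contains a changed link, so it lies in a member of $\Phi^+\cup\Phi^-$, and hence in $R$. Therefore $d$ and $u_{G'[R]}-u_{G[R]}$ have the same transform, and they are equal. If $B$ is maximal among the sets with $d(B)\ne0$, then $\hat d(B)=d(B)\neq0$. This gives the second assertion.

(2) Let $Y$ be the graph of the links common to $G$ and $G'$. Choose minimal chordal supergraphs $G_0$ and $G_0'$ of $Y$ with $G_0\subseteq G$ and $G_0'\subseteq G'$. Their common links are exactly those of $Y$. Suppose that they differ in $\ell_0$ links, and put $d_0=u_{G_0'}-u_{G_0}$.

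Passing from $G$ to $G_0$ and from $G'$ to $G_0'$ removes $\ell-\ell_0$ links in total. By Corollary 2,

$$\|d\|\le4(\ell-\ell_0)+\|d_0\|. \tag{5}$$

A set that is complete in both $G_0$ and $G_0'$ is complete in $Y$, so $d_0$ vanishes on it by Lemma 10. Also, $d_0$ vanishes on sets that are complete in neither graph.

Consider the sets that are complete in $G_0'$ only. On them, $d_0=u_{G_0'}$. Fix a junction tree of $G_0'$. The contribution of these sets to $\|d_0\|$ is the number of its cliques that are not complete in $G_0$, plus the number of its tree links whose separators are not complete in $G_0$.

By Proposition 8, there are at most $\ell_0$ such cliques. Each such tree link joins two of these cliques, and these tree links form a forest. So there are at most $\ell_0$ of them, and the contribution is at most $2\ell_0$.

By symmetry, the sets that are complete in $G_0$ only contribute at most $2\ell_0$. Hence $\|d_0\|\le4\ell_0$, and (5) gives $\|d\|\le4\ell$.

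(3) Take nodes $x,a_1,\dots,a_\ell,b_1,\dots,b_\ell$. Let $G$ have the cliques

$$C_j=\{b_1,\dots,b_j,a_j,\dots,a_\ell\}\quad(1\le j\le\ell),\qquad C_{\ell+1}=\{b_1,\dots,b_\ell,x\}.$$

In this order they form a junction tree that is a path. It has $2\ell+1$ distinct nonempty cliques and separators.

Obtain $G'$ by adding the $\ell$ links $xa_j$. Its cliques are $C_j\cup\{x\}$ for $1\le j\le\ell$, and they again form a path. This gives $2\ell-1$ distinct cliques and separators. Each contains the added link $xa_\ell$, so none occurs in $G$. No term cancels. □

Since no set is both a clique and a separator of one graph, part 2 has a purely graphical reading. The two lists of cliques and separators, with multiplicity, differ in at most $4\ell$ entries. The pair in part 3 only adds links, and their endpoints are complete in $G'$. So the worst case over all changes is already attained in the setting of Xiang and Lee.

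### 5.2. Necessity of the crux and of each term

Part 3 of Theorem 11 concerns the worst pair. The next theorem shows that evaluation through $d$ is optimal for each individual pair.

**Theorem 12.** *Fix chordal graphs $G$ and $G'$ on $V$.*

1. *The increment $\delta h$ is a function of the marginal distribution on $W\subseteq V$ if and only if $W\supseteq R$.*
2. *Suppose that a deterministic procedure accesses the distribution only by requesting exact marginal entropies, and returns $\delta h$ for every distribution. Then, on some strictly positive distribution, it requests $H(A)$ for every nonempty $A$ with $d(A)\ne0$.*

**Proof:** Let $P_0$ be the uniform distribution. For each variable $v$, choose a function $g_v$ of $v$ with mean $0$ and mean square $1$ under $P_0$. The products $\chi_A=\prod_{v\in A}g_v$ are orthonormal. For small $\varepsilon=(\varepsilon_A)_{A\ne\emptyset}$,

$$P_\varepsilon=P_0\Big(1+\sum_{A\ne\emptyset}\varepsilon_A\chi_A\Big)$$

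is a strictly positive distribution. Its marginal on $B$ has the same form, with the sum restricted to $A\subseteq B$.

(1) Sufficiency follows from Theorem 11. If $W\not\supseteq R$, choose $Q\in\Phi^+\cup\Phi^-$ with $Q\not\subseteq W$. Let $\varepsilon_Q$ be the only nonzero coordinate of $\varepsilon$. Then $P_\varepsilon$ and $P_0$ have the same marginal on $W$.

In passing from $P_0$ to $P_\varepsilon$, the entropy $H(B)$ falls by the same amount $\eta>0$ for every $B\supseteq Q$, and is unchanged for all other $B$. So $\delta h$ changes by $-\eta\,\hat d(Q)$. This is nonzero because $Q$ is complete in exactly one of the graphs.

(2) The marginal entropies are analytic in $\varepsilon$ near $0$. By orthonormality,

$$H(B)=\log|D_B|-\frac1{2\ln2}\sum_{\emptyset\ne A\subseteq B}\varepsilon_A^2+O(\|\varepsilon\|^3).$$

At the point with all coordinates equal to $t$, the Jacobian of $\varepsilon\mapsto(H(B))_{B\ne\emptyset}$ is $-(t/\ln2)Z+O(t^2)$. Here $Z_{B,A}=1$ if $A\subseteq B$, and $Z_{B,A}=0$ otherwise. Since $Z$ is triangular with unit diagonal, the Jacobian is invertible for small $t>0$.

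By the inverse function theorem, at this distribution we can alter any one entropy $H(A)$, $A\neq\emptyset$, while preserving all the others. If $d(A)\ne0$, this alters $\delta h$. A procedure that does not request $H(A)$ would return the same value for both distributions, and would be wrong on one of them. □

### 5.3. Increment as a sum of conditional mutual informations

Proposition 3 rules out an expansion with one elementary vector per changed link. The next theorem shows that a constant number per link always suffices.

**Theorem 13.** *If chordal graphs $G$ and $G'$ on $V$ differ in $\ell$ links, then $d$ is a signed sum of at most $7\ell$ elementary vectors.*

**Proof:** We use induction on $|V|+\ell$. The case $\ell=0$ is trivial.

Let $z$ be simplicial in $G'$. Put $N=N_G(z)$, $N'=N_{G'}(z)$ and $J=N\cap N'$. Let $C$ be a largest subset of $J$ that is complete in $G$. It is also complete in $G'$. Put

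$$\tau=|J\setminus C|,\qquad \beta=|N\setminus N'|,\qquad \lambda=|N\setminus N'|+|N'\setminus N|.$$

*Case 1: $\tau\le3\beta$.*

In each graph, remove all links at $z$ except those to $C$. The resulting graphs $G_0$ and $G_0'$ are chordal by (F2). In total, $\lambda+2\tau\le7\lambda$ links are removed. By Corollary 2, each removal accounts for one elementary vector.

The complete sets containing $z$ are the same in $G_0$ and $G_0'$. So (3) gives

$$u_{G_0'}-u_{G_0}=u_{G'-z}-u_{G-z}.$$

The graphs on the right differ in $\ell-\lambda$ links and have fewer nodes. By induction, $7(\ell-\lambda)$ further vectors suffice.

*Case 2: $\tau>3\beta$.*

Apply Lemma 6 to $G$ with $D=J\setminus C$, and call the resulting chordal graph $G_1$. This adds all links missing from $G[J]$, say $f$ of them. They are links of $G'$, because $J\subseteq N'$. It also adds some number $g\le\tau\beta$ of links between $D$ and $N\setminus N'$.

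Take a perfect elimination order of $G[J]$. Its $i$th node has $|C|+\tau-i$ later nodes, of which at most $|C|-1$ are neighbors. Summing over $i=1,\dots,\tau$ gives

$$f\ge\frac{\tau(\tau+1)}2>\frac{3\tau\beta}2\ge\frac{3g}2.$$

Hence $f-g>0$ and $f+g\le5(f-g)$. The graphs $G_1$ and $G'$ differ in at most $\ell-(f-g)$ links. By Corollary 2 and induction, the number of vectors needed is at most

$$f+g+7\big(\ell-(f-g)\big)\le7\ell. \qquad\square$$

This yields a bound on the size of the entropy increment that does not involve the clique sizes.

**Corollary 14.** *The increment $\delta h$ is a signed sum of at most $7\ell$ conditional mutual informations $I(x;y\mid S)$ with $S\cup\{x,y\}\subseteq R$. The signs and the triples $(x,y,S)$ depend only on the graphs. In particular, $|\delta h|\le7\ell\log\kappa$.*

**Proof:** Apply Theorem 13 to $G[R]$ and $G'[R]$, and use part 1 of Theorem 11. In (2), the vector $e(x,y|S)$ contributes $-I(x;y\mid S)$, and $0\le I(x;y\mid S)\le\log\kappa$. □

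## 6. Local computation

During search, a candidate is given as a set $L$ of $\ell\ge1$ node pairs whose adjacency in $G$ is to be reversed. The resulting graph $G'$ is not yet known to be chordal. In this section, we therefore define $R$ by the description in Proposition 5, which makes sense for every $L$.

Proposition 15 reduces the chordality of $G'$ to a test on at most $2|R|$ nodes. Algorithm 1 combines this test with the computation of $d$, and Theorem 16 bounds its running time. We write $k$ for the largest clique size of $G$.

### 6.1. Local test of chordality

Fix a perfect elimination order of $G$. Let $\pi(v)$ be the set of later neighbors of $v$. It is complete and has at most $k-1$ nodes. In the *elimination forest* (Liu, 1990), the parent of $v$ is the earliest node of $\pi(v)$, if there is one. Every other node of $\pi(v)$ is a later neighbor of that parent. Repeating this observation gives the following property.

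- **(E)** If $w\in\pi(v)$, then $w$ is an ancestor of $v$. Moreover, $w\in\pi(t)$ for every node $t\ne w$ on the forest path from $v$ to $w$.

Removing $R$ splits the elimination forest into subtrees, which we call *pieces*. Each piece is connected in both $G$ and $G'$. A piece is *kept* if it contains the parent of a node of $R$. There are at most $|R|$ kept pieces.

The *blocks* are the kept pieces and the singletons of $R$. The union of the blocks is closed under taking parents. For a piece or block $X$, let $\operatorname{top}(X)$ be its node nearest the root.

Let $G^*$ be the graph on the blocks in which two blocks are adjacent if a link of $G$ joins them. Let $G^*_L$ be obtained from $G^*$ by reversing the adjacency of the pairs in $L$. This is well defined because $T\subseteq R$.

**Proposition 15.** *The graph $G'$ is chordal if and only if both of the following hold:*

1. *No kept piece is adjacent to both endpoints of an added link.*
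2. *The graph $G^*_L$ is chordal.*

**Proof:** Suppose that $G'$ is chordal. The graph $G^*_L$ arises from an induced subgraph of $G'$ by contracting connected sets, so condition 2 holds.

Suppose that a piece $X$ is adjacent to both endpoints of an added link $xy$. Take a shortest path from $x$ to $y$ whose interior is nonempty and lies in $X$. Together with $xy$, it forms a chordless cycle of $G'$, which must be a triangle. Its third node is outside $T$, so it is a common neighbor of $x$ and $y$ in $G$ as well. It is thus in $R$: a contradiction. Hence condition 1 holds.

Conversely, assume both conditions, and suppose that $G'$ has a hole $Z$.

We first show that $Z$ avoids every piece $X$ that is not kept. Such a piece contains all descendants of its nodes. By (E), $N_G(X)=\pi(\operatorname{top}(X))$, which is complete in $G$. This set contains no deleted link, since otherwise $\operatorname{top}(X)$ would be in $R$. So $G$ and $G'$ agree on $X\cup N_G(X)$, and $X$ has the same neighbors in both. By (F3), a hole of $G'$ meeting $X$ would be a hole of $G$. Hence $Z$ lies in the union of the blocks.

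Suppose that $Z$ uses an added link $xy$. The rest of $Z$ maps to a walk from $x$ to $y$ in $G^*_L$ that does not use $xy$. So $xy$ lies on a cycle of $G^*_L$ all of whose blocks meet $Z$. By condition 2 and (F4), one of these blocks is adjacent to both $x$ and $y$. By condition 1, it is a singleton $\{w\}$ with $w\in R$. Then $w,x,y$ form a triangle of $G'$ on $Z$: a contradiction.

Thus $Z$ is a cycle of $G$. Suppose that it has a node $w\notin R$, and let $p$ and $q$ be the neighbors of $w$ along $Z$. Since $w\notin T$, these are its only neighbors on $Z$ in $G$ too. Applying (F4) to the link $wp$ shows that $pq$ is a link of $G$. It is not a link of $G'$, so it is deleted. Then $w\in R$: a contradiction.

Therefore $Z\subseteq R$. But then $Z$ is a hole of $G^*_L$, contrary to condition 2. □

### 6.2. Method and complexity

The method is summarized in Algorithm 1. Along with $d(A)$, it returns the stored coefficient $u_G(A)$, which is needed for the structural cost (1).

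**Algorithm 1.** *GetIncrementTerms*
Input: a preprocessed chordal graph $G$ and a set $L$ of node pairs.

1. Compute $R$ from the common neighbors of the pairs in $L$. Reject as soon as a deleted link is found to have $k-1$ common neighbors outside $T$.
2. Construct $G^*$ and $G^*_L$.
3. Reject if either condition of Proposition 15 fails.
4. Compute the cliques and separators of $G[R]$ and $G'[R]$, and cancel equal terms to obtain $d$.
5. Return $(A,d(A),u_G(A))$ for every $A$ with $d(A)\ne0$.

Running times below are for a random-access machine in which a node name fits in one word.

**Theorem 16.** *A chordal graph $G$ can be preprocessed in $O(nk^2)$ time so that, for every $L$, Algorithm 1 runs in $O(\ell k^2\log(2\ell k))$ worst-case time. It rejects exactly when $G'$ is not chordal. Otherwise it returns the at most $4\ell$ nonzero entries of $d$.*

**Proof:** Suppose that step 1 rejects at a deleted link $xy$. The nodes $x,y$ and the $k-1$ common neighbors found cannot form a complete set of $G$. So two of these neighbors are nonadjacent, and together with $x$ and $y$ they form a hole of $G'$. The rest of the correctness claim follows from Proposition 15 and Theorem 11. It remains to bound the time.

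*Preprocessing.* Compute a perfect elimination order, the sorted lists $\pi(v)$, and the cliques and separators, in linear time (Tarjan & Yannakakis, 1984; Blair & Peyton, 1993). The graph has fewer than $nk$ links.

Compute depths and preorder intervals in the elimination forest. Build a level-ancestor structure, which after linear preprocessing returns the ancestor of a node at a given depth in constant time (Bender & Farach-Colton, 2004).

List the $O(nk^2)$ triangles, each from its earliest node. By radix sorting, attach to each link the list of its common neighbors.

For each node $v$, store in a binary trie the nonzero values $u_G(A)$ for the sets $A$ with earliest node $v$. The key is the indicator string of $A\setminus\{v\}$ within $\pi(v)$. Store $u_G(\emptyset)$ separately. Finally, allocate arrays for marking nodes. Each query clears the marks that it sets.

*Step 1.* An adjacency test takes $O(k)$ time using the lists $\pi$. If $x$ and $y$ are nonadjacent in $G$, their common neighbors lie in $\pi(x)\cup\pi(y)$, because a common neighbor earlier than both would force them to be adjacent. So an added link costs $O(k^2)$ time. By (F4), it has at most $k-1$ common neighbors.

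For a deleted link, scan its stored list. At most $k-1$ entries outside $T$ are read. Entries inside $T$ correspond to triangles of $G[T]$. There are $O(|T|k^2)$ such triangles, and each is read at most three times in total.

Hence step 1 takes $O(\ell k^2)$ time. If it does not reject, then $|R|\le\ell(k+1)$.

*Step 2.* Name each block by its top. For $w\notin R$, let $r$ be its nearest ancestor in $R$. The top of the piece containing $w$ is the ancestor of $w$ one level below $r$. If $r$ does not exist, it is the root above $w$.

For a batch of nodes, the nearest ancestors in $R$ can be found by sorting the batch together with $R$ in preorder and scanning with a stack. One level-ancestor query per node then identifies its piece. A first batch, consisting of the parents of the nodes of $R$, identifies the kept pieces.

Suppose that $v$ lies in a block $X$ and that $w\in\pi(v)$ lies outside $X$. By (E), $w\in\pi(\operatorname{top}(X))$. So all links of $G^*$ are obtained by joining each block $X$ to the blocks that meet $\pi(\operatorname{top}(X))$. This takes a second batch of $O(k|R|)$ nodes. Step 2 therefore takes $O(\ell k^2\log(2\ell k))$ time.

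*Step 3.* Direct the links just found away from $X$. Each block has at most $k-1$ out-neighbors, and they are pairwise adjacent in $G^*$. As in step 1, the common neighbors of the endpoints of an added link can be found in $O(k^2)$ time. This checks condition 1. The graph $G^*_L$ has $O(\ell k^2)$ nodes and links, and its chordality is tested in linear time.

*Steps 4 and 5.* The graphs $G[R]$ and $G'[R]$ are induced subgraphs of $G^*$ and $G^*_L$. Their cliques and separators have total size $O(\ell k^2)$ and are found in linear time. Number $R$ in elimination order, and sort these sets lexicographically to cancel equal terms. For each surviving set $A$, finding $u_G(A)$ in the tries takes $O(|A|+k)$ time. All this is within the stated bound. □

The output determines the increment of the entire description length. Equation (2) gives $\delta h$ and $\delta n$. A returned set $A$ is a clique of $G$ exactly when $u_G(A)=1$, and a clique of $G'$ exactly when $u_G(A)+d(A)=1$. All other cliques are shared. With the stored value of $m$, this gives the increment of (1).

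Xiang and Lee charge $O(\kappa^{|A|})$ for the entropy of a marginal table over $A$. In that cost model, $\delta h$ costs $O(\ell\kappa^{k'})$, where $k'$ is the largest size of a member of $\Phi^+\cup\Phi^-$. Their bound for restricted additions thus holds for every change, and the pass over all cliques is no longer needed. The preprocessing is shared by all candidates examined from the same current structure.

## 7. Related work

The closest earlier result is that of Xiang and Lee (2006), who introduced the crux. Proposition 8 extends their Proposition 7, and Theorem 11 strengthens their Theorems 13 and 19.

Local evaluation of a single-link change rests on Frydenberg and Lauritzen (1989). It is used in the sampler of Giudici and Green (1999), in the stepwise selection of Deshpande, Garofalakis, and Jordan (2001), and in the recent implementation of Labouriau (2026). Green and Thomas (2013) gave multi-link moves that completely connect or disconnect two complete sets. Each of these moves relates two nested graphs, for which the bound $4\ell$ is the known Corollary 2. To our knowledge, no bound linear in $\ell$ and independent of clique size was previously available for non-nested pairs.

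The vector notation comes from the theory of imsets (Studený, 2005). The standard imset of $G$ is $[V]-u_G$, our $d$ is a differential imset up to sign, and our elementary vectors are elementary imsets. The transform (3) is the characteristic imset of Studený, Hemmecke, and Lindner (2010), applied to decomposable models by Studený and Cussens (2017). Linusson and Restadh (2023) used the sets that are complete in exactly one of two chordal graphs to study edges of the chordal graph polytope. Part 1 of Theorem 11 follows readily from this formalism, and Theorem 12 uses a standard perturbation of the uniform distribution. The new combinatorial content lies in Proposition 8, part 2 of Theorem 11, and Theorem 13.

The preservation of complete separators by minimal triangulations, used in Lemma 10, is classical (Rose, Tarjan, & Lueker, 1976; Tarjan, 1985). Kashimura and Takemura (2015) used minimal triangulations to define imsets of nonchordal graphs.

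Ibarra (2008) gave dynamic algorithms that test and perform single-link changes while maintaining a clique tree. Theorem 16 addresses a different task: it keeps the current graph fixed and tests a whole set of changes. By Proposition 3, such a set can be valid even when no ordering of it consists of valid single-link steps.

## 8. Conclusion

Local evaluation of DMNs needs no restriction on the change of structure. Any two chordal graphs that differ in $\ell$ links differ in at most $4\ell$ cliques and separators, and this bound is sharp. The general crux is exactly the set of variables needed for the entropy increment. After preprocessing, both the validity of a change and the terms of its increment can be determined in time independent of the size of the domain.

These results concern the evaluation of one candidate, and they do not reduce the number of candidates in a search. We have not determined the best constant in Theorem 13, which exceeds $1$ by Proposition 3. That theorem is an algebraic decomposition, and we leave open whether $O(\ell)$ single-link steps through chordal graphs always suffice to pass from $G$ to $G'$.
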